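# Hidden and Observed Mixing Rates in Data-Driven Change Detection

Claude

*Autonomous unpublished manuscript*

***Abstract*—Guarantees for data-driven change detection in hidden Markov models (HMMs) depend on the mixing rate of the hidden chain. One observation law has many hidden realizations, and the guarantees apply to each of them. We ask whether the best of these rates equals the mixing rate of the observations. The answer is yes if the transition density is bounded and the emission distributions have a common component. In general the gap can be arbitrary: for every $\theta\in(0,1)$, we construct a 12-state HMM with 1-dependent observations whose best rate, over realizations on arbitrary state spaces, is exactly $\theta$. We also show that the best hidden rate is the threshold between logarithmic and linear delay when a change must be detected without a reference sequence.**

***Index Terms*—Sequential Change Detection, Uniform Ergodicity, Stochastic Realization, Bell Inequality.**

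## I. Introduction

In quickest change detection (QCD), an observer monitors a data stream and must raise an alarm soon after its law changes, while keeping false alarms rare. Zhang, Sun, Herrera and Zou [1] gave a kernel-based algorithm for unknown HMMs. They assume that after $t$ steps the hidden chain is within $R\lambda^t$ of stationarity. The constants $R$ and $\lambda$ determine which block sizes and offsets their guarantees cover.

The algorithm sees only the observations, and these do not determine the hidden chain. The guarantees may therefore be applied to whichever equivalent HMM mixes fastest. Some slow hidden motion is plainly removable, such as a state coordinate that never affects the output. In this paper, we ask whether all slow motion that is invisible in the mixing rate of the data is removable.

Several lines of work bear on this question. Observed dependence is bounded by hidden dependence in [1, Lemma 1] and in [2], and our question is the converse. In [3], kernel-based detection is analyzed under mixing conditions on the observations themselves. Realization theory [4], [5] studies the existence of a finite-state realization and its number of states. In [6], states are added to a single nonnegative matrix to obtain a prescribed nonzero spectrum, but no observation law has to be preserved.

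The closest negative results are [7] and [8]. In [7], a countably valued process with a very strong mixing property is shown not to be a function of any Harris chain, so it lies outside the model of [1]. In [8], a 1-dependent hidden Markov process is shown not to be a finite-window function of an i.i.d. sequence. This excludes one type of realization, but does not by itself bound $\lambda$ from below.

To our knowledge, the best rate over all realizations has not been determined before. We prove that it equals the observed rate for noisy emissions (Theorem 1), that in general the obvious inequality is the only relation between the two rates (Theorem 2), and that it is a detection threshold (Theorem 3).

The markers and parities in our counterexample are in the spirit of [8]. The relation they encode is the Popescu–Rohrlich correlation [9], which violates the Bell inequality of [10]. Bell-type relations spread along a line were used for circuit lower bounds in [11]. The main difficulty here is to extract an exact exponential rate from such a relation when $R$ is unrestricted.

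## II. Problem Statement

All spaces are standard Borel. An HMM consists of a Markov chain $\{X_t\}$ on $\mathcal X$, with kernel $P$ and invariant law $\pi$, and observations $X'_t\in\mathcal Y$ drawn conditionally independently from $P'(\cdot|X_t)$. Unless stated otherwise, it is stationary and indexed by $\mathbb Z$. Let $\mathcal F_t=\sigma(X_i,X_i':i\le t)$ and
$$d(t)=\sup_{x,B}|P^t(x,B)-\pi(B)|.$$
The following is the assumption of [1].

**Assumption 1.** *For some $R<\infty$ and $\lambda\in(0,1)$, $d(t)\le R\lambda^t$ for all $t\ge1$.*

A *realization* of a stationary process $X'$ is an HMM, on any state space, whose observations have the law of $X'$. Let $\mathcal H(R,\lambda)$ be the set of laws having a realization that satisfies Assumption 1 with these constants. Define
$$\lambda_{\rm hid}=\inf\{\lambda:\ \mathrm{Law}(X')\in\mathcal H(R,\lambda)\text{ for some }R\}.$$

The observed counterpart is
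$$\lambda_{\rm obs}=\limsup_{t\to\infty}\varphi(t)^{1/t},\qquad \varphi(t)=\sup|\mathbb P(B|A)-\mathbb P(B)|,$$
where the supremum is over $A\in\sigma(X_i':i\le0)$ of positive probability and $B\in\sigma(X'_i:i\ge t)$. The process is *finitely dependent* if $\varphi(t)=0$ for some $t$, and *1-dependent* if $\varphi(2)=0$.

By the Markov property, $\varphi(t)\le d(t)$ in every realization. Hence $\lambda_{\rm obs}\le\lambda_{\rm hid}$, and the question is whether equality holds. Our positive result uses the following condition.

**Assumption 2.** *There are $C_0<\infty$, $\epsilon\in(0,1)$ and a probability measure $\nu$ such that, for all $x$,*
$$P(x,\cdot)\le C_0\,\pi,\qquad P'(\cdot|x)\ge\epsilon\,\nu .$$

It holds for every irreducible finite-state HMM with strictly positive emission densities.

### A. Detection Without a Reference Sequence

Let $\mathcal Y$ be finite. From an unknown time $\tau$ on, the observations come from a given uniformly ergodic HMM with stationary observation law $\mathbf Q$. The pre-change law is known only to lie in $\mathcal H(R,\lambda)$.

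For a stopping time $T$ of the observations, $\mathrm{ARL}(T)$ is its mean when no change occurs. As in [12], $\mathrm{WADD}(T)$ is the worst-case conditional mean of $(T-\tau)^+$. The worst case is over $\tau$, the earlier observations, and the state from which the post-change chain starts. Define
$$W(\psi)=\inf\{\mathrm{WADD}(T):\ \mathrm{ARL}(T)\ge\psi\text{ for every law in }\mathcal H(R,\lambda)\}.$$

## III. Parity Process

Fix $\theta\in(0,1)$. Let the *labels* $\ell_t$ be i.i.d., equal to $0$ with probability $\theta$ and to each of $\pm1$ with probability $(1-\theta)/2$. Call $t$ a *mark* if $\ell_t\ne0$. For $i,j\in\{\pm1\}$, let $\chi(i,j)=-1$ if $i=j=-1$, and $\chi(i,j)=1$ otherwise.

At each unmarked time, let $z_t$ be a fresh uniform sign. At a mark $t$ with preceding mark $s$, define $z_t$ by
$$z_{s+1}z_{s+2}\cdots z_t=\chi(\ell_s,\ell_t).\tag{1}$$
The *parity process* is $X'_t=(\ell_t,z_t)$. Let $a$ be the label of the last mark at or before time $0$, and $b$ the label of the first mark after time $0$.

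**Lemma 1.** *(i) The parity process is 1-dependent.*

*(ii) It has an irreducible 12-state realization with $d(t)\le\theta^{t-1}$.*

*(iii) In every realization, with $\bar a=\mathbb E[a|X_0]$ and $\bar b=\mathbb E[b|X_0]$,*
$$(a-\bar a)(b-\bar b)=0\quad\text{a.s.}\tag{2}$$

Thus the hidden state always determines either the previous nonzero label or the next one.

*Proof.* (i) The labels and fresh signs at times $\ge0$ are independent of $(X'_i)_{i\le-1}$. They determine all of $(X'_i)_{i\ge1}$, except possibly the sign $z_t$ at the first mark $t\ge1$. If $\ell_0\ne0$, they determine $z_t$ as well. If $\ell_0=0$, then $z_t$ contains the fresh sign $z_0$ as a factor, and $z_0$ enters no other $z_i$ with $i\ge1$. In both cases, the conditional law of $(X'_i)_{i\ge1}$ does not depend on $(X'_i)_{i\le-1}$.

(ii) Let the state at time $t$ consist of $X_t'$, the label of the last mark $s\le t$, and the product $z_{s+1}\cdots z_t$. There are eight unmarked and four marked states, and they all communicate. Two copies driven by the same labels and fresh signs agree from one step after the first mark. This gives $d(t)\le\theta^{t-1}$.

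(iii) Split the product (1) for the consecutive marks $s\le0<t$ into the factors $\zeta_-$, from times $\le0$, and $\zeta_+$, from times $\ge1$. Given $X_0=x$, the pairs $(a,\zeta_-)$ and $(b,\zeta_+)$ are independent. For $\pi$-almost every $x$, they satisfy $\zeta_-\zeta_+=\chi(a,b)$ almost surely.

Suppose that neither $a$ nor $b$ is constant given such an $x$. Then there are signs $p_i,q_j$, for $i,j\in\{\pm1\}$, such that each of the events $(a,\zeta_-)=(i,p_i)$ and $(b,\zeta_+)=(j,q_j)$ has positive conditional probability. By independence, $p_iq_j=\chi(i,j)$ for all four pairs. Multiplying these four equations gives $1=-1$. □

## IV. Main Results

We first show that emission noise makes every invisible slow mode removable. Throughout, $C$ denotes constants that do not depend on $t$ or $n$.

**Theorem 1.** *If $X'$ has a realization satisfying Assumptions 1 and 2, then*
$$\lambda_{\rm hid}=\lambda_{\rm obs}.$$
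*Suppose also that this realization has finitely many states. If $X'$ is not finitely dependent, it has a finite-state realization with*
$$\varphi(t)\le d(t)\le C\varphi(t)\quad\text{for all }t\ge1.\tag{3}$$
*If $X'$ is finitely dependent, then for every $\lambda\in(0,1)$ it has a finite-state realization with $d(t)=\mathcal O(\lambda^t)$.*

Define the kernels $M_A(x,dy)=P(x,dy)P'(A|y)$ and $J(x,dy)=\pi(dy)$. Then $M_{\mathcal Y}=P$, and cylinder probabilities are given by
$$\mathbb P(X_1'\in A_1,\dots,X'_n\in A_n)=\pi M_{A_1}\cdots M_{A_n}\mathbf 1.\tag{4}$$
Call a product of the kernels $M_A$, possibly empty, a *monomial*. For monomials $G,G'$ and $n\ge1$,
$$|\pi G(P^n-J)G'\mathbf 1|\le\varphi(n).\tag{5}$$

We call a bounded signed kernel $K$ a *surrogate* for $P$ if:

- (S1) $K\mathbf 1=\mathbf 1$ and $\pi K=\pi$.
- (S2) $|K^n(x,B)-\pi(B)|\le\eta_n\pi(B)$ for all $x,B$ and all large $n$, where $\eta_n\to0$.
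- (S3) The right side of (4) is unchanged when any of its factors $M_{\mathcal Y}$ are replaced by $K$.

Let $\|\cdot\|$ be the operator norm on bounded functions. Proposition 1 below turns a surrogate into a true HMM: for every $\rho\in(0,1)$, it gives an integer $N$ and a realization with
$$d(t)\le C\big(\rho^t+\|K^{t-2N}-J\|\big),\qquad t>2N.\tag{6}$$
This realization has finitely many states if $\mathcal X$ is finite.

*Proof of Theorem 1.* Fix $\lambda\in(\lambda_{\rm obs},1)$. The kernel $P$ has a density bounded by $C_0$. It is therefore Hilbert–Schmidt on $L^2(\pi)$, and it maps $L^1(\pi)$ to bounded functions with norm at most $C_0$. Since $0\le P(\cdot,B)\le C_0\pi(B)$, the given realization satisfies
$$|P^{n+1}(x,B)-\pi(B)|\le C_0\,d(n)\,\pi(B).\tag{7}$$
Hence $P^n\to J$ in operator norm on $L^2(\pi)$, and $J$ is the Riesz projection of the eigenvalue $1$.

Let $\Pi$ be the Riesz projection for the finitely many eigenvalues $z\ne1$ with $|z|\ge\lambda$. It is real and of finite rank, and $J\Pi=\Pi J=0$. Thus $K=P(I-\Pi)$ is a bounded signed kernel satisfying (S1). Moreover,
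$$K^n-J=P\,\big[P^{n-2}(I-J-\Pi)\big]\,P,$$
and the bracket has norm $\mathcal O(\lambda^n)$ on $L^2(\pi)$. Applying this identity to $\mathbf 1_B$ gives (S2) with $\eta_n=\mathcal O(\lambda^n)$.

To prove (S3), let $G,G'$ be monomials. For $|z|>1$,
$$\pi G(z-P)^{-1}G'\mathbf 1=\frac{\pi GJG'\mathbf 1}{z-1}+\sum_{n\ge0}\frac{\pi G(P^n-J)G'\mathbf 1}{z^{n+1}}.$$
The left side is meromorphic on $\mathbb C\setminus\{0\}$. By (5), the series is analytic on $|z|>\lambda_{\rm obs}$. Integrating around the eigenvalues that define $\Pi$ gives
$$\pi G\,\Pi\,G'\mathbf 1=0.\tag{8}$$
By linearity and continuity, (8) holds for all $G,G'$ in the closed algebra generated by the monomials. This algebra contains $\Pi$: the resolvent set of $P$ is connected, so Runge's theorem makes $\Pi$ a norm limit of polynomials in $P$. Now replace factors $P$ in (4) by $P-P\Pi$ and expand. Every additional term vanishes by (8), which proves (S3).

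Taking $\rho=\lambda$ in (6) gives $\lambda_{\rm hid}\le\lambda$. Hence $\lambda_{\rm hid}=\lambda_{\rm obs}$.

For finite $\mathcal X$, we use a different surrogate. Discard the states of zero stationary probability. Let $\mathcal U$ and $\mathcal V$ be the spans of the rows $\pi G$ and the columns $G\mathbf 1$, over all monomials $G$. Let $r$ be the rank of the pairing $(u,v)\mapsto uv$ on $\mathcal U\times\mathcal V$.

Choose $r$ such rows, including $\pi$, and $r$ such columns, including $\mathbf 1$, forming matrices $U,V$ with $H=UV$ invertible. Put
$$Z=VH^{-1}U,\qquad K=ZPZ.$$
We have $UZ=U$ and $ZV=V$, which gives (S1).

Every $u\in\mathcal U$ is a combination of the rows of $U$ plus a row that annihilates $\mathcal V$. Hence $uZv=uv$ on $\mathcal U\times\mathcal V$. Both spaces are invariant under $Z$ and the monomials. A factor $Z$ can therefore be deleted from any product of these matrices placed between $\mathcal U$ and $\mathcal V$. This proves (S3) and the identity
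$$K^n-J=VH^{-1}\,\big[U(P^n-J)V\big]\,H^{-1}U.$$
By (5), $\|K^n-J\|\le C\varphi(n)$, which also gives (S2).

Note that $K^n-J=(K-J)^n$. By the last bound and (S3), $K-J$ is nilpotent exactly when $X'$ is finitely dependent. In that case, (6) gives $d(t)=\mathcal O(\rho^t)$ for any chosen $\rho$.

Otherwise, $K-J$ has spectral radius $\gamma>0$. By the Jordan form, $\|K^n-J\|$ lies between two positive multiples of $n^p\gamma^n$ for some integer $p\ge0$. Choosing $\rho<\gamma$ in (6) gives $d(t)\le C\|K^t-J\|\le C'\varphi(t)$ for all $t\ge1$. □

To prove (6), we will generate the process in long blocks. The position within a block is then part of the hidden state, so it must also be forgotten quickly. The next lemma supplies suitable block lengths.

**Lemma 2.** *For every $L\ge1$ and $\rho\in(0,1)$, there is a distribution on a finite set $\{L,\dots,N\}$ whose renewal probabilities satisfy $u_n=u_\infty+\mathcal O(\rho^n)$.*

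*Proof.* Let
$$g(z)=\exp\Big(\sum_{j=1}^Lz^j/j\Big)=\sum_{n\ge0}g_nz^n.$$
The coefficients are nonnegative. From $(1-z)g'=(1-z^L)g$ we get
$$n(g_n-g_{n-1})=-g_{n-1-L},$$
where coefficients with negative index are zero. So $g_n$ is nonincreasing and $g_0=\dots=g_L=1$.

Since $g$ is entire and has no zeros, for large $N>L$ the polynomial $\tilde g(z)=\sum_{n<N}g_nz^n$ has no zeros in $|z|\le1/\rho$. Let a block length exceed $n$ with probability $g_n$ for $n<N$, and never exceed $N$. Then
$$\sum_{n\ge0}u_nz^n=\frac1{(1-z)\tilde g(z)}.$$
The only singularity in $|z|\le1/\rho$ is the simple pole at $1$. Subtract this pole and apply Cauchy's estimate. □

**Proposition 1.** *Under Assumptions 1 and 2, for every surrogate $K$ and every $\rho\in(0,1)$, there is a realization satisfying (6). It has finitely many states if $\mathcal X$ is finite.*

*Proof.* We generate each observation in two stages. First draw a *letter*, equal to a special symbol $*$ with probability $\epsilon$ and to $X_t$ otherwise. The letter $*$ emits from $\nu$, and the letter $x$ emits from $(P'(\cdot|x)-\epsilon\nu)/(1-\epsilon)$.

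Let $S_n(x,dw,dy)$ be the joint law, given $X_0=x$, of the first $n$ letters $w$ and the state $X_n=y$. By (7), there is $h$ with $P^h(x,\cdot)\ge\pi/2$ for all $x$. For $n>2h$, let $\mu_n$ be the law of a word consisting of $h$ stars, then $n-2h$ stationary letters, then $h$ stars. Restricting $S_n$ to words that begin and end with $h$ stars gives
$$S_n(x,dw,dy)\ge\tfrac14\epsilon^{2h}\,\mu_n(dw)\,\pi(dy).\tag{9}$$
Define
$$\tilde S_n(x,dw,dy)=S_n(x,dw,dy)+\mu_n(dw)\,(K^n-P^n)(x,dy).$$
By (7), (9) and (S2), there is $L$ such that $\tilde S_n\ge0$ for all $n\ge L$. It is then a probability kernel whose $y$-marginal is $K^n$.

Draw i.i.d. block lengths from Lemma 2. Generate a block of length $n$ from $\tilde S_n$, starting at the terminal state of the preceding block. The new hidden state consists of the remaining letters of the current block, including the present one, and the terminal state of that block. This defines an HMM, which has finitely many states if $\mathcal X$ is finite.

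We first bound its distance to stationarity. From any initial state, the current block ends at some time $0\le r<N$ with some terminal state $y$. The probability that a block ends at time $r+n$ with terminal state in $dy'$ is $u_nK^n(y,dy')$.

Decompose according to the last block end before time $t>2N$. The law of the state at time $t$ is then
$$\sum_{j=1}^N u_{t-r-j}\,\big(K^{t-r-j}\Gamma_j\big)(y,\cdot).$$
Here the sub-Markov kernel $\Gamma_j$ gives the state $j$ steps after a block end, on the event that the next block has length at least $j$. Comparing this expression with $u_\infty\sum_j\pi\Gamma_j$ shows that the latter is the invariant law, and proves (6).

It remains to check the observation law. Start at a block end with $y\sim\pi$, and condition on the block lengths $n_1,n_2,\dots$. A cylinder event on the first $k$ blocks has probability
$$\pi\prod_{i=1}^k\big[G_i+c_i(K^{n_i}-P^{n_i})\big]\mathbf 1,$$
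where the $G_i$ are the corresponding monomials and the $c_i$ are scalars. By (S3), this equals $\pi G_1\cdots G_k\mathbf 1$.

With this initialization, the observations therefore have exactly the law of $X'$. Since the hidden chain converges in total variation, its stationary version has the same observation law. □

We next show that Theorem 1 fails without a common emission component.

**Theorem 2.** *The parity process has $\lambda_{\rm obs}=0$ and $\lambda_{\rm hid}=\theta$. More generally, every pair $0\le\alpha\le\theta<1$ equals $(\lambda_{\rm obs},\lambda_{\rm hid})$ for some HMM with at most 24 states.*

*Proof.* Lemma 1 gives $\lambda_{\rm obs}=0$ and $\lambda_{\rm hid}\le\theta$. Suppose that some realization satisfies Assumption 1 with $\lambda<\theta$, and fix $\rho\in(\theta,1)$.

We use the following consequence of Assumption 1. If $t\ge1$, and $F$ is a bounded function of the states and observations at times $\ge s+t$ with $|\mathbb E[F|X_{s+t}]|\le c$, then
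$$\big|\mathbb E[F|\mathcal F_s]-\mathbb EF\big|\le2cR\lambda^t.\tag{10}$$

First we show that no hidden state can postpone the next mark for long. Let
$$h_n(x)=\mathbb P(\ell_1=\dots=\ell_n=0\,|\,X_0=x),\qquad s_n=\sup_xh_n(x).$$
Since $\pi h_r=\theta^r$, the set $\{h_r>A\theta^r\}$ has $\pi$-measure at most $1/A$. For $n\ge r$, we have $h_n\le s_n$ on this set and $h_n\le A\theta^rs_{n-r}$ off it. From $h_{m+n}\le P^mh_n$ we obtain
$$s_{m+n}\le(R\lambda^m+1/A)\,s_n+A\theta^rs_{n-r}.$$
Choose $m$ with $R\lambda^m\le\rho^m/4$, put $A=4\rho^{-m}$, and then choose $r$ with $A\theta^r\le\rho^{m+r}/2$. Now $s_{m+n}/\rho^{m+n}$ is at most the average of $s_n/\rho^n$ and $s_{n-r}/\rho^{n-r}$. By induction,
$$s_n\le C\rho^n.\tag{11}$$

By (2), $ab=a\bar b+\bar a(b-\bar b)$. Multiply by $\ell_{-n}\ell_n$ and take expectations. The labels are i.i.d. and symmetric, so $a\ell_{-n}$ and $b\ell_n$ are independent, with means $(1-\theta)\theta^n$ and $(1-\theta)\theta^{n-1}$. Therefore
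$$(1-\theta)^2\theta^{2n-1}=\mathbb E[\ell_{-n}\,a\,\bar b\,\ell_n]+\mathbb E[\ell_{-n}\,\bar a\,(b-\bar b)\,\ell_n].\tag{12}$$
We show that both terms on the right are $\mathcal O(\lambda^n\rho^n)$.

The first term equals $\mathbb E[\ell_{-n}a\xi]$, where $\xi=\bar b\,\mathbb E[\ell_n|X_0]$ satisfies $|\xi|\le2R\lambda^n$. Let $D_j$ be the event that the last mark at or before $0$ is at time $-j$.

For $0\le j<n$, the variable $F=a\xi\mathbf 1_{D_j}$ depends only on times $\ge-j$, and $|\mathbb E[F|X_{-j}]|\le2R\lambda^ns_j$. Since $\mathbb E\ell_{-n}=0$, (10) gives
$$|\mathbb E[\ell_{-n}F]|\le4R^2\lambda^n s_j\lambda^{n-j}.$$
The events $D_j$ with $j\ge n$ have total probability $\theta^n$. By (11), the first term is thus bounded in absolute value by
$$4R^2\lambda^n\sum_{j<n}s_j\lambda^{n-j}+2R\lambda^n\theta^n=\mathcal O(\lambda^n\rho^n).$$

For the second term, decompose according to the first mark $j\ge1$. When $j<n$, apply (10) to $\mathbb E[\ell_n|\mathcal F_j]$. This gives
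$$|\mathbb E[b\ell_n|X_0]|\le\sum_{j=1}^{n-1}2Rs_{j-1}\lambda^{n-j}+s_{n-1}\le C\rho^n.$$
Together with the bound on $\xi$, this shows that $F=\bar a(b-\bar b)\ell_n$ satisfies $|\mathbb E[F|X_0]|\le C\rho^n$. As $F$ depends only on times $\ge0$, (10) gives $\mathbb E[\ell_{-n}F]=\mathcal O(\lambda^n\rho^n)$.

Taking $n$th roots in (12) yields $\theta^2\le\lambda\rho$. Letting $\rho\downarrow\theta$ gives $\lambda\ge\theta$, a contradiction.

For the last claim with $\theta>0$, observe the parity process together with an independent symmetric two-state chain with second eigenvalue $\alpha$. Then $\varphi(t)=\alpha^t/2$ for $t\ge2$. The product realization has 24 states and $d(t)=\mathcal O(\theta^t)$. Every realization of the pair also realizes the parity process, so $\lambda_{\rm hid}=\theta$. For $\theta=0$, take an i.i.d. process. □

Finally, we return to the detection problem of Section II-A. To separate laws by a marginal of finite order, we need the following compactness property.

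**Proposition 2.** *If $\mathcal Y$ is finite, then $\mathcal H(R,\lambda)$ is closed under convergence of finite-dimensional distributions.*

*Proof.* We place all realizations on one compact space, using the construction behind the universal type space of [13]. Let $\mathcal S_0$ be a point. Let $\mathcal S_{n+1}$ be the space of probability measures on $\mathcal Y\times\mathcal S_n$, with the weak topology and the natural projection to $\mathcal S_n$.

The inverse limit $\mathcal S$ is compact and metrizable. Kolmogorov's extension theorem identifies it homeomorphically with the probability measures on $\Omega=\mathcal Y\times\mathcal S$. Hence $\mathbf P((y,s),\cdot)=s$ is a Feller kernel on $\Omega$. Let the state $(y,s)$ emit $y$.

Given an HMM, let $\iota_0$ be constant, and let $\iota_{n+1}(x)$ be the law of $(X_1',\iota_n(X_1))$ given $X_0=x$. These maps define a measurable $\iota:\mathcal X\to\mathcal S$, and $(X_t',\iota(X_t))$ is a stationary Markov chain with kernel $\mathbf P$. Denote its marginal by $\varpi$. Assumption 1 implies that, for $\varpi$-almost every $\omega$,
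$$\sup_B|\mathbf P^t(\omega,B)-\varpi(B)|\le R\lambda^t\quad\text{for all }t\ge1.\tag{13}$$
Total variation is weakly lower semicontinuous, so the pairs $(\omega,\varpi)$ satisfying (13) form a closed set. In particular, (13) holds throughout the support of $\varpi$.

Now take a convergent sequence of laws in $\mathcal H(R,\lambda)$, with associated measures $\varpi_j$. Pass to a subsequence with $\varpi_j\to\varpi$. By the Feller property, $\varpi$ is invariant and generates the limiting observation law.

Each point of $\operatorname{supp}\varpi$ is a limit of points of $\operatorname{supp}\varpi_j$, so it satisfies (13). The support of an invariant law of a Feller kernel is absorbing. Restricting $\mathbf P$ to it gives the required realization. □

**Theorem 3.** *If $\mathbf Q\notin\mathcal H(R,\lambda)$, then $W(\psi)=\mathcal O(\log\psi)$. Otherwise $W(\psi)\ge\psi-1$. In particular, the delay is at most logarithmic for every $R$ when $\lambda<\lambda_{\rm hid}(\mathbf Q)$, and at least linear for all large $R$ when $\lambda>\lambda_{\rm hid}(\mathbf Q)$.*

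*Proof.* If $\mathbf Q\in\mathcal H(R,\lambda)$, the ARL constraint forces $\mathbb E_{\mathbf Q}T\ge\psi$. A change at $\tau=1$ then gives $\mathrm{WADD}(T)\ge\psi-1$.

Otherwise, Proposition 2 gives an order $i$ and a number $\eta>0$ such that every law in $\mathcal H(R,\lambda)$ differs from $\mathbf Q$ by at least $4\eta$ on some word of length $i$. Split the data into blocks of size $m$. Stop at the end of the first block in which the empirical frequency of every such word is within $2\eta$ of its probability under $\mathbf Q$.

Consider a block generated by an HMM with $\sum_{t\ge1}d(t)\le D$, conditionally on everything before the block. The count of a given word has mean within $D$ of its stationary mean. Its Doob martingale with respect to $\mathcal F_t$ has increments at most $i+2D$. Indeed, at most $i$ windows contain the current time, and a window starting $t$ steps later contributes at most $d(t)+d(t+1)$.

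By Azuma's inequality, for $m\ge m_0$ the frequency deviates from its stationary mean by more than $\eta$ with probability at most $2e^{-cm}$. Here $c>0$ and $m_0$ depend only on $i,\eta,D$. Choose $D$ large enough to cover both $\mathcal H(R,\lambda)$ and the post-change model.

Before the change, each block raises an alarm with conditional probability at most $2e^{-cm}$, so $\mathrm{ARL}\ge e^{cm}/2$. For large $m$, each block lying wholly after the change raises an alarm with conditional probability at least $1/2$, so $\mathrm{WADD}\le3m$. Take $m=\lceil c^{-1}\log(2\psi)\rceil$. □

## V. Examples

For finite-state models under Assumption 2, the proof of Theorem 1 identifies $\lambda_{\rm hid}$ with the spectral radius of $H^{-1}U(P-J)V$. This matrix is determined by finitely many cylinder probabilities. In the three-state experiment of [1], the transition and emission matrices are invertible, so $Z=I$. The best rates are therefore $0.7$ before the change and $\sqrt{0.1}$ after it.

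For the parity process, the gap between the two rates affects the block size $m$. The guarantees of [1] need an offset that exceeds $2a_P$ and is below a maximum mean discrepancy, which is at most $\sqrt2$. Here
$$a_P^2=\frac{2-2\lambda+4R}{(m-1)(1-\lambda)}.$$
On $\{a=1\}$ we have $\zeta_+=\zeta_-$, so $R\ge\varphi(1)\ge1/2$ in every realization. Theorem 2 gives $\lambda\ge\theta$. Those guarantees thus require $m>4/(1-\theta)$ whichever realization is used, although observations more than one step apart are independent.

Now replace each symbol of the parity process, independently with probability $\epsilon>0$, by a uniform symbol. The result is a 1-dependent 12-state HMM satisfying Assumption 2. By Theorem 1, its best hidden rate drops from $\theta$ to $0$, however small $\epsilon$ is. By Proposition 2 and Theorem 2, the least constant $R$ for any fixed $\lambda<\theta$ tends to infinity as $\epsilon\to0$.

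## VI. Conclusion

We compared the mixing rate assumed in data-driven QCD for HMMs with the mixing rate of the data. With a bounded transition density and a common emission component, the best hidden rate equals the observed rate. Without that component, all pairs $\lambda_{\rm obs}\le\lambda_{\rm hid}<1$ occur with at most 24 states, and it is $\lambda_{\rm hid}$ that governs detection without a reference sequence. We have not optimized the constants or the number of states in Theorem 1, and we give no formula for $\lambda_{\rm hid}$ covering all finite-state HMMs.
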